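\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\erf}{erf}
\newcommand{\ML}{\mathcal M}
\newcommand{\eps}{\varepsilon}

\title{Learning undirected graphs from snapshots of\\ inhomogeneous subdiffusion by random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random walk method is given for recovering an undirected graph from subdiffusion observed at all nodes at one prescribed time, when each node has its own fractional exponent in $(0,a]$, $a<1$. The propagator of such a system is in general not a matrix function of the Laplacian. For known exponents we prove that it still determines the Laplacian, with a Lipschitz constant independent of the number $n$ of nodes at bounded degree, and that a projected iteration converges globally at a linear rate. For fixed $a$, observation time and degree bound, every graph with integer weights is recovered exactly, with high probability, from the final positions of $\mathcal O(\log n)$ particles per node in expected time $\mathcal O(n\log^2n)$. The logarithmic sample size is necessary. If $a\le1/2$, then $\mathcal O(\log n)$ signals generated by unobserved Bernoulli sources of small fixed density also suffice, at cost $\mathcal O(n^2\log n)$. Finally, for a connected graph with unknown exponents, the exact propagators at two times determine both the graph and the exponents, provided the second time exceeds a threshold depending only on $a$ and the first time.
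\end{abstract}

\section{Introduction}

Many networks can only be seen through what spreads on them. A tracer or a piece of news is released, its distribution is recorded some time later, and the links have to be inferred from that record. In media with traps the spreading is subdiffusive. If the traps vary from place to place, a natural model is the system of fractional differential equations (F-ODE system)
\begin{equation}\label{main}
{}^C_0D_t^{\alpha_i}u_i(t)=-(Lu(t))_i,\qquad i=1,\dots,n,
\end{equation}
where $L$ is the Laplacian of the graph and ${}^C_0D_t^{\alpha_i}$ is the Caputo derivative. We write the solution as $u(t)=E(t)u(0)$, and call the matrix $E(T)$ the \emph{snapshot} at time $T$.

Centeno, Acebr\'on and Monteiro \cite{CAM} used random walks to estimate entries of $u(T)$ and their sensitivities, with a view to stochastic gradient descent on very large graphs. One of their motivations was the graph learning problem of Thanou, Dong, Kressner and Frossard \cite{TDKF}. The algorithm of \cite{TDKF} treats classical diffusion, costs $\mathcal O(n^3)$ per iteration, and is guaranteed to reach a critical point of a nonconvex loss. It is noted in \cite{CAM} that no algorithm was known for the inhomogeneous model (\ref{main}). Cheap gradients leave three questions open: whether a snapshot determines the graph at all, whether some iteration finds it, and how many observations are needed.

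The results we know of do not answer these questions. Spectral methods for snapshots \cite{SMMR,ZSJS} need the propagator and the Laplacian to share their eigenvectors, which fails for (\ref{main}). The results that allow several exponents use data resolved in time. Zhang et al.\ \cite{Zhang} recently proved error bounds for the matrix and the exponents of a discrete-time system from a complete trajectory, whose length grows at least linearly in $n$. For partial differential equations, exponents have been determined from time traces \cite{LHL,HJK} and from boundary maps at infinitely many times \cite{KSY}.

Here we answer the three questions for undirected graphs observed at all nodes, with exponents at most $a<1$.
\begin{enumerate}
\item For known exponents, one snapshot at any time $T$ determines $L$. The inverse map is Lipschitz on bounded sets, uniformly in $n$, and an explicit iteration contracts towards the true matrix (Theorem \ref{thm:one}). No spectral gap, genericity or smallness of $T$ is assumed.
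\item The iteration can be run with random walks alone. For fixed $a$, $T$ and degree bound, it recovers graphs with integer weights exactly from $\mathcal O(\log n)$ particles per node, which is optimal, in expected time $\mathcal O(n\log^2n)$. Real weights are recovered with an explicit error (Theorem \ref{thm:alg} and Corollary \ref{cor}).
\item If $a\le1/2$, the sources need not be observed. As in \cite{TDKF}, the data can be superpositions of diffusions started at unknown sparse sets of nodes. We treat one time scale and Bernoulli sources of small known density, at a cost quadratic in $n$ per signal (Theorem \ref{thm:data}).
\item If the exponents are unknown, one snapshot is not enough. Two exact snapshots determine a connected graph together with all its exponents, once the second time exceeds a threshold that depends only on $a$ and the first time (Theorem \ref{thm:two}). This last statement concerns uniqueness only.
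\end{enumerate}

The paper is organized as follows. Section \ref{sec:back} recalls the homogeneous case and the random walk behind (\ref{main}). Section \ref{sec:prel} proves the matrix inequality on which everything rests. Section \ref{sec:method} describes the method, its cost and the data it needs. Section \ref{sec:two} deals with unknown exponents, and Section \ref{sec:concl} concludes. The two longest proofs are in the appendix.

\section{Background}\label{sec:back}

\subsection{Graph learning with a homogeneous exponent}

Let $\ML_{\alpha,\beta}(z)=\sum_{k\ge0}z^k/\Gamma(\alpha k+\beta)$ and $\ML_\alpha=\ML_{\alpha,1}$ be the Mittag-Leffler functions. If all exponents equal $\alpha$, then $E(T)=\ML_\alpha(-T^\alpha L)$. A symmetric $L$ is then found by diagonalizing the snapshot and inverting a decreasing scalar function. For $\alpha=1$ this is the uniqueness of the generator of a reversible Markov chain \cite{Jia}. For $\alpha<1$ the scalar function decays only algebraically, which is known to make backward problems much better conditioned \cite{SY}.

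This argument is lost as soon as two neighbours have different exponents. For an edge $ij$ we have $E_{ij}(t)\sim -L_{ij}t^{\alpha_i}/\Gamma(1+\alpha_i)$ as $t\to0$, so the propagator is not even symmetric.

\subsection{Random walks for F-ODE systems}

A matrix is \emph{substochastic} if its entries are nonnegative and its row sums are at most one. For $d>0$ let
\[
\mathcal C_d=\{L=dI-W:\ W=W^T,\ W/d\text{ substochastic}\}.
\]
This class contains the Laplacian of every undirected graph with weighted degrees at most $d$, and it also allows absorption. Its elements satisfy $0\preceq L\preceq2dI$, where $\preceq$ is the order of symmetric matrices.

For $L\in\mathcal C_d$, consider a particle whose sojourn at node $i$ has survival function $\ML_{\alpha_i}(-dt^{\alpha_i})$. At the end of the sojourn it jumps to $j$, possibly equal to $i$, with probability $W_{ij}/d$, and it is killed with the remaining probability. Then $E_{ij}(t)$ is the probability that a particle released at $i$ is at $j$ at time $t$ \cite{RT,CAM}. Indeed, with $S(s)=\diag(s^{\alpha_i})$, summing over the number of jumps gives the Laplace transform
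\begin{equation}\label{walk}
\sum_{k\ge0}\big((S+dI)^{-1}W\big)^k(S+dI)^{-1}\frac Ss=(S+L)^{-1}\frac Ss,
\end{equation}
which is that of $E$.

\section{Mathematical preliminaries}\label{sec:prel}

Throughout, $0<a<1$, $\bm\alpha\in(0,a]^n$ and $\gamma=1/\Gamma(1-a)\in(0,1)$. The notation $L\succeq0$ includes that $L$ is real and symmetric. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\langle X,Y\rangle=\tr(X^TY)$, with norm $\|\cdot\|_F$. Also $\sym X=(X+X^T)/2$, and $\nnz X$ is the number of nonzero entries of $X$.

For $L\succeq0$ let $R(s)=(S(s)+L)^{-1}$. Let $G(t)$ be its inverse Laplace transform, which is locally integrable and continuous for $t>0$, and put $N(t)=\int_0^tG$. The transform of $E$ is $RS/s=(I-RL)/s$, so
\begin{equation}\label{EN}
E(t)=I-N(t)L.
\end{equation}

We use two published facts. First, a holomorphic function $f$ on $\mathbb C\setminus(-\infty,0]$ that is nonnegative on $(0,\infty)$, tends to zero at $+\infty$, and has $\operatorname{Im}f\le0$ in the upper half-plane can be written as $f(z)=\int_{[0,\infty)}(z+r)^{-1}\sigma(dr)$ with a positive measure $\sigma$ \cite[Ch.~7]{SSV}. Second, Simon's bounds \cite{Simon} give
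\begin{equation}\label{simon}
\frac{\gamma}{\gamma+x}\le\ML_a(-x)\le\frac1{1+x},\qquad x\ge0.
\end{equation}
The next lemma extends (\ref{simon}) to systems with different exponents. It says that a snapshot is exactly one implicit Euler step, with a hidden mass matrix that is comparable to a known diagonal one.

\begin{lemma}\label{lem:K}
Let $L\succeq0$ and $t>0$. Then $G(t)\succeq0$, the matrix $N(t)$ is positive definite, and $K(t)=N(t)^{-1}-L$ satisfies
\begin{equation}\label{K}
E(t)=(K(t)+L)^{-1}K(t),\qquad \gamma\diag(t^{-\alpha_i})\preceq K(t)\preceq\diag(t^{-\alpha_i}).
\end{equation}
Moreover, $LE(t)$ is symmetric and nonincreasing in $t$, and for $v\in\mathbb R^n$ and $u=E(t)v$,
\begin{equation}\label{diss}
v^TLu\ge(v-u)^TK(t)(v-u).
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho(z)=(\diag(z^{\alpha_i/a})+L)^{-1}$. Since $0<\alpha_i/a\le1$, the matrix being inverted has positive definite imaginary part when $\operatorname{Im}z>0$. Hence for real $v$ the first fact gives $v^T\rho(z)v=\int(z+r)^{-1}\sigma(dr)$. Now $R(s)=\rho(s^a)$, and $(s^a+r)^{-1}$ is the Laplace transform of the nonnegative function $t^{a-1}\ML_{a,a}(-rt^a)$. By Tonelli's theorem and uniqueness of Laplace transforms, $v^TG(t)v\ge0$ and
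\[
v^TN(t)v=\int\frac{1-\ML_a(-rt^a)}{r}\,\sigma(dr),
\]
the integrand being extended by continuity to $r=0$. By (\ref{simon}) it lies between $(r+t^{-a})^{-1}$ and $(r+\gamma t^{-a})^{-1}$. Therefore $\rho(t^{-a})\preceq N(t)\preceq\rho(\gamma t^{-a})$. Inverting and using $\gamma^{\alpha_i/a}\ge\gamma$ gives the bounds on $K$, and (\ref{EN}) gives $E=NK$.

The matrix $LE=L-LNL$ is symmetric, and it is nonincreasing because $G\succeq0$. Finally $Lu=K(v-u)$, so $v^TLu=u^TLu+(v-u)^TK(v-u)$.
\end{proof}

\section{Description of the stochastic method}\label{sec:method}

In this section the exponents and the observation time $T$ are known. Put
\[
\mu=\gamma\min_iT^{-\alpha_i},\qquad \nu=\max_iT^{-\alpha_i}.
\]
Quantities belonging to the true matrix $L_*$ carry a star.

\subsection{Uniqueness, stability and contraction}

We do not descend the gradient of a loss. We compare the model snapshot with the observed one, smooth the difference with a resolvent of the current guess, and use the result as the update. Replacing a nonconvex loss by a monotone field is a known device for generalized linear models \cite{JN}. The point here is that a suitable field exists for (\ref{main}).

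\begin{theorem}\label{thm:one}
Let $L,L_*\succeq0$, let $\kappa\ge(\nu+\max\{\|L\|,\|L_*\|\})/\mu$, and put
\[
Q=\mu(L+\mu I)^{-1},\qquad V=(E_*(T)-E(T))\,Q.
\]
Then
\begin{align}
\|L-L_*\|_F&\le\tfrac43\,\mu\kappa^2\,\|E(T)-E_*(T)\|_F,\label{stab}\\
\|L-\mu V-L_*\|_F&\le\Big(1-\frac1{4\kappa^3}\Big)\|L-L_*\|_F.\label{contr}
\end{align}
In particular, $L\mapsto E(T)$ is injective on positive semidefinite matrices.
\end{theorem}

\begin{proof}
Let $\Delta=L-L_*$ and $Z(t)=E(t)Q$. From $R_*-R=R_*\Delta R$ we obtain
\begin{equation}\label{duh}
V=\int_0^TG_*(T-t)\,\Delta\,Z(t)\,dt.
\end{equation}
Fix $t\in(0,T]$ and $x\in\mathbb R^n$, and put $v=Qx$ and $u=E(t)v=Z(t)x$. Since $x=v+Lv/\mu$ and $K(t)\succeq\mu I$, inequality (\ref{diss}) gives
\[
x^TZ(t)x=v^Tu+\mu^{-1}v^TLu\ge|v|^2-v^Tu+|u|^2\ge\tfrac34\max\{|v|^2,|u|^2\}.
\]
Thus $\sym Z\succeq\frac34Q^2$ and $\sym Z\succeq\frac34Z^TZ$. The latter is equivalent to $\|Z-\frac23I\|\le\frac23$, which is invariant under transposition, so also $\sym Z\succeq\frac34ZZ^T$.

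The matrix $\Delta G_*\Delta$ is positive semidefinite, and by (\ref{duh})
\[
\langle\Delta,V\rangle=\int_0^T\tr\big(\Delta G_*(T-t)\Delta\,\sym Z(t)\big)\,dt.
\]
Lemma \ref{lem:K} gives $(\kappa\mu)^{-1}I\preceq N_*(T)\preceq\mu^{-1}I$. The two lower bounds for $\sym Z$ therefore yield
\begin{equation}\label{two}
\langle\Delta,V\rangle\ge\frac3{4\kappa\mu}\|\Delta Q\|_F^2,\qquad
\langle\Delta,V\rangle\ge\frac34\int_0^T\|G_*(T-t)^{1/2}\Delta Z(t)\|_F^2\,dt.
\end{equation}
We have $\langle\Delta,V\rangle=\langle\Delta Q,E_*(T)-E(T)\rangle$ and $\|\Delta\|_F\le\kappa\|\Delta Q\|_F$. So the first inequality in (\ref{two}) proves (\ref{stab}).

By (\ref{duh}), the Cauchy--Schwarz inequality and the second inequality in (\ref{two}),
\[
\|V\|_F^2=\int_0^T\langle G_*^{1/2}V,G_*^{1/2}\Delta Z\rangle\,dt
\le\big(\tr V^TN_*(T)V\big)^{1/2}\big(\tfrac43\langle\Delta,V\rangle\big)^{1/2}.
\]
Hence $\mu\|V\|_F^2\le\frac43\langle\Delta,V\rangle$, and
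\[
\|\Delta-\mu V\|_F^2\le\|\Delta\|_F^2-\tfrac23\mu\langle\Delta,V\rangle\le\Big(1-\frac1{2\kappa^3}\Big)\|\Delta\|_F^2 .
\]
Taking square roots proves (\ref{contr}).
\end{proof}

\begin{remark}
Let $\mathcal C$ be any compact convex set of positive semidefinite matrices containing $L_*$. By (\ref{contr}), the step $L\mapsto L-\mu V$ followed by projection onto $\mathcal C$ converges linearly to $L_*$ from every point of $\mathcal C$.
\end{remark}

\begin{remark}
For $n=1$, $\alpha_1=a$ and $L=\lambda\to\infty$, we have $|\partial_\lambda E(T)|\sim\mu/\lambda^2\sim1/(\mu\kappa^2)$. The constant in (\ref{stab}) is therefore asymptotically optimal up to the factor $4/3$.
\end{remark}

\subsection{Implementation}

From now on in this section, $L_*=dI-W_*\in\mathcal C_d$ and $\kappa=(\nu+2d)/\mu$. We call $\widetilde E$ an \emph{$\eps$-snapshot} if it is substochastic and each of its entries is within $\eps$ of the corresponding entry of $E_*(T)$. Subsection \ref{sec:data} explains how to obtain one.

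For $L=dI-W\in\mathcal C_d$ we have
\[
Q=\frac{\mu}{\mu+d}\sum_{k\ge0}\Big(\frac W{\mu+d}\Big)^k .
\]
So the rows of $Q$ are the endpoint laws of a \emph{smoothing walk}, which at each step stops with probability $\mu/(\mu+d)$ and otherwise moves, or is killed, according to $W/d$. Both terms of $V$ can therefore be sampled. The resulting rule strengthens links to the nodes reached from the data and weakens links to those reached from the model, much as in Boltzmann machine learning \cite{AHS}.

Noise is removed by applying a scalar function $\varphi$ to each entry. Let $\tau=3\mu\eps$. For real weights we use soft thresholding \cite{DDD}, $\varphi_{\rm re}(x)=(x-\tau)_+$. For integer weights and $\tau<1/2$ we use the continuous function $\varphi_{\rm int}$ that vanishes on $(-\infty,\tau]$, equals $l$ on $[l-\tau,l+\tau]$ for each integer $l\ge1$, and is affine on the remaining intervals.

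\begin{algorithm}[ht]
\caption{Learning a graph from one snapshot}\label{alg}
\begin{algorithmic}[1]
\Statex Inputs: $\bm\alpha$, $T$, $d$, an $\eps$-snapshot $\widetilde E$, $\varphi$, integers $k,M$, and a guess $L_0=dI-W\in\mathcal C_d$.
\For{$k$ rounds}
\State From each node $i$, simulate $M$ particles of the current model up to time $T$, and continue each by a smoothing walk. Let $B_{ij}$ be the fraction that ends at $j$.
\State For each node $i$, draw $M$ positions from row $i$ of $\widetilde E$, and continue each by a smoothing walk. Let $\widetilde B_{ij}$ be the fraction that ends at $j$.
\State $W\gets\varphi\big(W+\mu\sym(\widetilde B-B)\big)$, entry by entry.
\For{$i=1,\dots,n$}
\State Set $W_{ij},W_{ji}\gets(W_{ij}-\theta)_+$ for $j\ne i$, and $W_{ii}\gets(W_{ii}-2\theta)_+$, with the least $\theta\ge0$ that makes the sum of row $i$ at most $d$.
\EndFor
\EndFor
\State \Return $L_k=dI-W$.
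\end{algorithmic}
\end{algorithm}

Killed particles, and draws that fall in the missing mass of a row, end at no node. The algorithm evaluates no Mittag-Leffler function and stores no time history.

\subsection{Convergence and time complexity of the algorithm}

We count arithmetic operations, elementary functions and uniform random numbers at unit cost.

\begin{theorem}\label{thm:alg}
Let $\eps,\delta\in(0,1)$ and $M=\lceil\log(4n^2k/\delta)/(2\eps^2)\rceil$. For every $L_*,L_0\in\mathcal C_d$ and every $\eps$-snapshot, Algorithm \ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] With $\varphi=\varphi_{\rm re}$, with probability at least $1-\delta$,
\[
\|L_k-L_*\|_F\le\Big(1-\frac1{4\kappa^3}\Big)^k\|L_0-L_*\|_F+4\kappa^3\min\big\{2\tau\sqrt{\nnz W_*},\ \sqrt{2\tau dn}\big\}.
\]
\item[(b)] Suppose that $d$ and the entries of $L_*$ are integers, that $\eps\le\eps_0:=1/(48\mu\kappa^3)$, and that $k>8\kappa^3\log(4d\sqrt n)$. With $\varphi=\varphi_{\rm int}$, rounding $L_k$ gives exactly $L_*$ with probability at least $1-\delta$.
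\item[(c)] Starting from $W=0$, the expected cost is $\mathcal O\big(\nnz\widetilde E+kn(\kappa M+k/\eps)\big)$ in both cases.
\end{enumerate}
\end{theorem}

\begin{proof}
Step $i$ of the inner loop is the Frobenius projection onto the convex set of symmetric nonnegative matrices whose $i$-th row sum is at most $d$. This set contains $W_*$, so the step does not increase the distance to $W_*$. It only decreases entries, so it preserves the constraints already enforced. Hence every round ends in $\mathcal C_d$.

Conditionally on the past, $B$ and $\widetilde B$ have means $E(T)Q$ and $\widetilde EQ$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all their entries are within $\eps$ of the means in all rounds. The columns of $Q$ are nonnegative with sums at most one, so $\widetilde EQ$ is entrywise within $\eps$ of $E_*(T)Q$. On this event the argument of $\varphi$ is $Y+\Xi$, where
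\[
Y=W+\mu\sym V,\qquad|\Xi_{ij}|\le\tau,\qquad\|Y-W_*\|_F\le\Big(1-\frac1{4\kappa^3}\Big)\|W-W_*\|_F
\]
by (\ref{contr}).

(a) If $|\xi|\le\tau$, then $(y-2\tau)_+\le\varphi_{\rm re}(y+\xi)\le y_+$. Hence for $w\ge0$,
\[
|\varphi_{\rm re}(y+\xi)-w|\le|y-w|+\min\{2\tau,w\}.
\]
The sum of $\min\{2\tau,w\}^2$ over the entries of $W_*$ is at most $4\tau^2\nnz W_*$, and also at most $2\tau dn$. Summing the resulting recursion proves (a).

(b) The function $\varphi_{\rm int}$ has Lipschitz constant $(1-2\tau)^{-1}$, and $\varphi_{\rm int}(W_*+\Xi)=W_*$. With $x=1/(8\kappa^3)$ we have $2\tau\le x$. Each round therefore multiplies the error by at most $(1-2x)/(1-x)\le1-x$. The initial error is at most $2d\sqrt n$, so the final one is less than $1/2$.

(c) Lemma \ref{lem:K} for a single node gives
\begin{equation}\label{stay}
\ML_{\alpha_i}(-dT^{\alpha_i})\ge\frac\mu{\mu+d}\ge\frac1\kappa .
\end{equation}
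Each sojourn thus exceeds $T$ with probability at least $\mu/(\mu+d)$, and the expected number of sojourns completed by time $T$ is at most $d/\mu\le\kappa$. The same bound holds for the length of a smoothing walk. A sojourn is sampled at constant cost \cite{FSG}. So is a jump, or a draw from $\widetilde E$, once alias tables have been built in linear time \cite{Vose}.

A zero entry of $W$ becomes positive only if the corresponding entry of $\sym\widetilde B$ exceeds $3\eps$. This happens for at most $n/(3\eps)$ entries per round, so $\nnz W\le kn/(3\eps)$ throughout. Each projection takes time linear in the number of nonzero entries of its row \cite{Brucker}. Adding these costs proves (c).
\end{proof}

\subsection{Number of observations}\label{sec:data}

Only entrywise accuracy is required of $\widetilde E$. This is why few observations suffice.

\begin{theorem}\label{thm:data}
Let $L_*\in\mathcal C_d$ and $\eps,\delta\in(0,1)$. Each of the following sets of independent observations yields an $\eps$-snapshot with probability at least $1-\delta$.
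\begin{enumerate}
\item[(i)] \emph{Particles.} The positions at time $T$ of $m\ge\log(2n^2/\delta)/(2\eps^2)$ particles released at each node, with known origins.
\item[(ii)] \emph{Known sources.} A number $m\ge18\eps^{-2}\log(2n^2/\delta)$ of pairs $(h,x)$, where $h$ is uniform on $\{-1,1\}^n$ and $x=E_*(T)h$.
\item[(iii)] \emph{Unknown sources, when $a\le1/2$.} A number $m\ge Cp^{-1}\eps^{-2}\log(2n/\delta)$ of signals $x=E_*(T)h$, where $h$ is not observed and has independent Bernoulli entries of known mean $p\le\eps^3/C$. Here $C$ is a polynomial in $\kappa$.
\end{enumerate}
The cost is $\mathcal O(nm)$ in case (i) and $\mathcal O(n^2m)$ in the other two.
\end{theorem}

\begin{proof}
In (i), take the empirical frequencies and apply Hoeffding's inequality. In (ii), $x_ih_j$ lies in $[-1,1]$ and has mean $E_*(T)_{ij}$. With the stated probability, the empirical mean $\widehat E$ of $xh^T$ is entrywise within $\eps/3$ of $E_*(T)$. Then $\widetilde E=(\widehat E-2\eps/3)_+$ lies entrywise between $(E_*(T)-\eps)_+$ and $E_*(T)$, so it is an $\eps$-snapshot. Case (iii) is proved in Appendix \ref{app:blind}.
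\end{proof}

\begin{corollary}\label{cor}
Fix $a$, $T$ and an integer $d\ge1$, and let the exponents be known. Every undirected graph with nonnegative integer weights and weighted degrees at most $d$ is recovered exactly, with probability at least $1-2/n$, from $\mathcal O(\log n)$ particles per node in expected time $\mathcal O(n\log^2n)$. It is also recovered in expected time $\mathcal O(n^2\log n)$ from $\mathcal O(\log n)$ signals of type (ii), or of type (iii) if $a\le1/2$ and $p$ is a small enough constant.

Conversely, for even $n$, any method that recovers every such graph with probability at least $1/2$ from $m$ particles per node needs $m\ge\log(n/3)/(2\log\kappa)$.
\end{corollary}

\begin{proof}
For the upper bounds, combine Theorems \ref{thm:alg} and \ref{thm:data} with $\eps=\eps_0$ and $\delta=1/n$.

For the lower bound, split the nodes into $n/2$ pairs and join each pair by a unit edge independently with probability $1/2$. Without the edge, all $2m$ particles of the pair are found where they started. With the edge, this happens with probability at least $\kappa^{-2m}$, by (\ref{stay}). By independence, the best possible probability of success is at most $(1-\kappa^{-2m}/2)^{n/2}\le\exp(-n\kappa^{-2m}/4)$. If this is at least $1/2$, then $n\kappa^{-2m}\le3$.
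\end{proof}

\begin{remark}
For $T\ge1$ we have $\kappa\le(1+2d)\Gamma(1-a)T^a$, so the constants in the upper bounds are polynomial in $d$, $T^a$ and $1/(1-a)$. This is impossible for classical diffusion. For the path and the triangle on three nodes, the rows of $e^{-TL}$ differ by $\mathcal O(e^{-T})$, and exponentially many particles are needed to tell the two graphs apart.
\end{remark}

\section{Unknown fractional exponents}\label{sec:two}

One snapshot cannot determine the exponents as well. For two nodes with a common exponent $\alpha$, joined by an edge of weight $w$, it depends only on the number $\ML_\alpha(-2wT^\alpha)$. A second snapshot removes the ambiguity, however large the graph and its weights may be.

\begin{theorem}\label{thm:two}
For every $a\in(0,1)$ and $T_1>0$ there is a time $T_0=T_0(a,T_1)$ with the following property. Let $n\ge1$, $T_2\ge T_0$, $\bm\alpha,\bm\alpha'\in(0,a]^n$ and $L,L'\succeq0$. Suppose that $L$ has positive diagonal entries and $\dim\ker L\le1$. If the systems $(L,\bm\alpha)$ and $(L',\bm\alpha')$ have the same snapshots at $T_1$ and at $T_2$, then $L=L'$ and $\bm\alpha=\bm\alpha'$.
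\end{theorem}

\begin{proof}
See Appendix \ref{app:two}.
\end{proof}

The hypothesis holds for the Laplacian of every connected weighted graph with $n\ge2$, and for every positive definite matrix. The idea of the proof is as follows. After time is rescaled, a change $\beta$ in the exponents changes the logarithms of the masses in (\ref{K}) by $-\beta\log T$. Its remaining effects are bounded by a constant times $|\beta|$, uniformly in $L$. The first snapshot forces $L'$ to be relatively close to $L$, and the second then forces $|\beta|\log T_2\le C|\beta|$.

\section{Conclusion}\label{sec:concl}

An undirected graph can be learned from one snapshot of inhomogeneous subdiffusion with known exponents. At bounded degree the problem is well conditioned uniformly in the size of the graph. The random walks of \cite{CAM} solve it from any admissible initial guess, and in near-linear time from particle data. With a second, late enough snapshot, the exponents of a connected graph are determined too.

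The analysis is theoretical, and the powers of $\kappa$ in the cost have not been optimized. We have not treated directed graphs, unobserved nodes, or the mixtures of unknown time scales allowed in \cite{TDKF}. It also remains open whether unknown sources can be handled for $a>1/2$, and whether Theorem \ref{thm:two} holds for any two times and has an efficient algorithmic version.

\appendix
\section{Proofs}

\subsection{Unknown sparse sources}\label{app:blind}

Write $E=E_*(T)$ and $g=1/(2\kappa^3)$. The key fact is that, for exponents up to $1/2$, the response to a point source has a strict peak at the source.

\begin{lemma}\label{lem:peak}
If $a\le1/2$, then $E_{jj}\ge1/\kappa$, $\sum_iE_{ij}\le\kappa$, and $E_{jj}-E_{ij}\ge g$ for all $i\ne j$.
\end{lemma}

\begin{proof}
The first bound follows from (\ref{stay}). Expanding $R_*/s$ as in (\ref{walk}) shows that $dN_*(T)_{ij}$ is the expected number of sojourns at $j$ completed by time $T$, starting from $i$. So the symmetric matrix $N_*(T)$ has nonnegative entries and row sums at most $1/\mu$. By (\ref{EN}), $E\le I+N_*(T)W_*$ entrywise, and the column sums of $E$ are at most $1+d/\mu\le\kappa$.

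Let $P(y)$ be the transition matrix of the walk with the doubled exponents $2\alpha_i\le1$. We use half-Gaussian subordination, as in \cite{OB}:
\begin{equation}\label{sub}
E=\int_0^\infty\psi(y)P(y)\,dy,\qquad\psi(y)=\frac{e^{-y^2/4T}}{\sqrt{\pi T}}.
\end{equation}
This follows from (\ref{walk}), because the Laplace transform of $\psi$ in $T$ is $s^{-1/2}e^{-y\sqrt s}$.

Start that walk at $i\ne j$. Its first entrance time $\zeta$ into $j$ is a renewal time, and is at least its first sojourn $\xi$. Put $Y=\xi/(2\sqrt T)$. Since $\psi(y+\zeta)\le\psi(y)e^{-Y^2}$,
\[
E_{ij}=\mathbb E\int_0^\infty\psi(y+\zeta)P_{jj}(y)\,dy\le E_{jj}\,\mathbb Ee^{-Y^2}.
\]
By (\ref{sub}) for a single node and by (\ref{stay}), $\mathbb E\erf Y=\int\psi(y)\mathbb P(\xi>y)\,dy\ge1/\kappa$. Comparing a square with its circumscribed disc gives $(\erf Y)^2\le1-e^{-2Y^2}\le2(1-e^{-Y^2})$. Hence $1-\mathbb Ee^{-Y^2}\ge1/(2\kappa^2)$, which proves the last bound.
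\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:data}(iii)]
We detect each source from a few coordinates of the signal and then average, an idea used in dictionary learning \cite{ABGM}. Split the signals into two batches. Constants $C$ are polynomial in $\kappa$.

\emph{Neighbourhoods.} The variable $x_ix_j$ lies in $[0,1]$, its mean is at most $p$, and $|p^{-1}\mathbb Ex_ix_j-(EE^T)_{ij}|\le p$. By Bernstein's inequality, with probability at least $1-\delta/2$ the first batch gives numbers $c_{ij}$ within $g^2/16$ of $(EE^T)_{ij}$ for all $i,j$. Condition on such a batch, and let $\mathcal N_j=\{i:c_{ij}\ge g^2/8\}$. The column sums of $EE^T$ are at most $\kappa$, so $|\mathcal N_j|\le b:=16\kappa/g^2$. If $E_{jl}\ge g/4$, then $(EE^T)_{lj}\ge E_{ll}E_{jl}\ge g^2/4$, and so $l\in\mathcal N_j$. In particular $j\in\mathcal N_j$.

\emph{Detection.} For a signal of the second batch, set $\hat h_j=1$ if $x_j>g/2$ and $x_j>x_i$ for all $i\in\mathcal N_j\setminus\{j\}$. Otherwise set $\hat h_j=0$.

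Fix $j$ and let $w_l=\sum_{i\in\mathcal N_j}E_{il}$, so that $\sum_lw_l\le b$. Call $l$ heavy if $w_l\ge p^{1/3}$, and light otherwise. Since $p$ is small, $j$ is heavy. There are at most $bp^{-1/3}$ heavy nodes, so two of them are active with probability at most $b^2p^{4/3}$. The sum $X=\sum_{l\text{ light}}w_lh_l$ satisfies $\mathbb EX^2\le bp^{4/3}+b^2p^2$. Hence, outside an event of probability $Cp^{4/3}$, at most one heavy node is active and the light nodes contribute less than $g/4$ to each $x_i$ with $i\in\mathcal N_j$. In that case $\hat h_j=h_j$, as we now check.
\begin{itemize}
\item If $j$ is active, Lemma \ref{lem:peak} gives $\hat h_j=1$.
\item If no heavy node is active, or the active one is $l\ne j$ with $E_{jl}<g/4$, then $x_j<g/2$.
\item If the active heavy node is $l\ne j$ with $E_{jl}\ge g/4$, then $l\in\mathcal N_j$ and $x_l\ge E_{ll}\ge E_{jl}+g>x_j$.
\end{itemize}

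\emph{Averaging.} Since $|p^{-1}\mathbb Ex_ih_j-E_{ij}|\le p$, we obtain $|p^{-1}\mathbb Ex_i\hat h_j-E_{ij}|\le Cp^{1/3}$. This is at most $\eps/6$ if the constant in the theorem is large enough. The variable $x_i\hat h_j$ lies in $[0,1]$ and has mean at most $p$. By Bernstein's inequality, with probability at least $1-\delta/2$ the empirical mean of $p^{-1}x\hat h^T$ is entrywise within $\eps/3$ of $E$. We conclude as in case (ii).
\end{proof}

\subsection{Uniqueness from two snapshots}\label{app:two}

The two lemmas below concern time $t=1$. There we write $E,N,K$ for $E(1),N(1),K(1)$, so that $\gamma I\preceq K\preceq I$ and $\|N\|\le1/\gamma$. Their constants depend only on $a$. Put $\beta=\bm\alpha'-\bm\alpha$.

Let $\mathcal H$ be the boundary of the region $\{|s|\ge1,\ |\arg s|\le2\pi/3\}$, oriented upwards, and let
\[
\mathcal I[f]=\frac1{2\pi\mathrm i}\int_{\mathcal H}e^sf(s)\,\frac{ds}s .
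\]
If the arguments of some complex numbers lie in an interval of length $2\pi/3$, the modulus of their sum is at least half the sum of their moduli. Applied to $x^*(S+L)x$, this gives $\|R(s)\|\le2$ in the region. Deforming the Laplace inversion contour gives $\mathcal I[1]=1$ and $\mathcal I[R]=N$. Powers of $|s|$ are integrable against $|e^s\,ds/s|$ on $\mathcal H$.

\begin{lemma}\label{lem:inter}
Let $L,L'\succeq0$, and let $\Omega$ be a positive diagonal matrix with $E'\Omega=\Omega E$. Then
\[
L'\Omega=K'\Omega K^{-1}L,\qquad\|K'\Omega-\Omega K\|_F\le C\|\Omega\|\,|\beta|.
\]
\end{lemma}

\begin{proof}
The first claim follows from $E^{-1}=I+K^{-1}L$ and $E'^{-1}\Omega=\Omega E^{-1}$. Put
\[
Y=K'\Omega-\Omega K,\qquad X=YK^{-1},\qquad\Delta=L'\Omega-\Omega L=XL.
\]
Let $U=N^{-1}R=I+(K-S)R$. Then $\|U\|\le5|s|$ on $\mathcal H$, $\mathcal I[U]=I$ and $R=NU=U^TN$. The same holds with primes. The matrix $F=\mathcal I[U'\Omega(S'-S)U^T]$ satisfies $\|F\|_F\le C\|\Omega\||\beta|$, because $\|S'-S\|_F\le|s||\log s||\beta|$ on $\mathcal H$. Applying $\mathcal I$ to the identity $\Omega R-R'\Omega=R'(\Delta+\Omega(S'-S))R$ gives
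\begin{equation}\label{res}
\Omega N-N'\Omega=\mathcal I[R'\Delta R]+N'FN.
\end{equation}

First multiply (\ref{res}) by $N'^{-1}$ on the left and $N^{-1}$ on the right. This gives $Y+\Delta=\mathcal I[U'\Delta U^T]+F$. Since $\mathcal I[U]=\mathcal I[U']=I$,
\[
Y=\mathcal I[(U'-I)\Delta(U-I)^T]+F=\mathcal I\big[(K'-S')U'^T\,(N'\Delta N)\,U(K-S)\big]+F.
\]
Hence $\|Y\|_F\le C\|N'\Delta N\|_F+\|F\|_F$.

Next multiply (\ref{res}) by $L$ on the right. The hypothesis reads $\Omega NL=N'L'\Omega$, so the left side becomes $N'\Delta$. Therefore
\[
N'FNL=\mathcal I[R'\Delta(I-RL)]=\int_0^1G'(1-t)\,X\,LE(t)\,dt.
\]
By Lemma \ref{lem:K}, $G'\succeq0$ and $LE(t)\succeq LE(1)\succeq\gamma LN^2L$. The last inequality is (\ref{diss}) with $v-u=NLv$. Taking the inner product with $X$, we find
\[
\gamma\|N'^{1/2}\Delta N\|_F^2\le\langle X,N'FNL\rangle=\langle N'^{1/2}\Delta N,N'^{1/2}F\rangle .
\]
Thus $\|N'\Delta N\|_F\le\gamma^{-2}\|F\|_F$, which completes the proof.
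\end{proof}

The second lemma is needed to deal with the kernel of a Laplacian. Let $\Pi$ be the orthogonal projection onto the range of $L$, let $L^+$ be the pseudoinverse, and put
\[
H(s)=L-LRL=LRS=SRL,\qquad|x|_L^2=x^*(L^++I)x .
\]
The last two expressions for $H$ show that
\begin{equation}\label{Hinv}
H=H^T=\Pi H\Pi,\qquad\Pi(L^++S^{-1})H=\Pi,\qquad1-E_{jj}=\mathcal I[s^{-\alpha_j}H_{jj}].
\end{equation}

\begin{lemma}\label{lem:diag}
Let $L\succeq0$ and $\eta_j=H_{jj}(1)$. For $s\in\mathcal H$ we have $|H(s)e_j|_L\le2|s|\eta_j^{1/2}$ and $|H_{jj}(s)|\le2|s|\eta_j$. Moreover,
\[
\gamma H(1)\preceq LE\preceq H(1),\qquad\gamma\eta_j\le1-E_{jj}\le C\eta_j .
\]
\end{lemma}

\begin{proof}
Let $x=H(s)e_j$. By (\ref{Hinv}), $x^*(L^++S^{-1})x=\bar x_j$, and the observation on arguments gives $|x|_L^2\le2|s||x_j|$. Since $x=\Pi x$ and $\Pi(L^++I)^{-1}=L(I+L)^{-1}=H(1)$, the Cauchy--Schwarz inequality gives $|x_j|\le\eta_j^{1/2}|x|_L$. The first two bounds follow, and with (\ref{Hinv}) so does $1-E_{jj}\le C\eta_j$.

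The bounds on $LE=L-LNL$ follow from $(I+L)^{-1}\preceq N\preceq(\gamma I+L)^{-1}$. Finally, the integral form of (\ref{main}), the monotonicity of $LE(t)$ and $\Gamma(1+\alpha_j)\le1$ give
\[
1-E_{jj}=\int_0^1\frac{(1-t)^{\alpha_j-1}}{\Gamma(\alpha_j)}(LE(t))_{jj}\,dt\ge(LE)_{jj}\ge\gamma\eta_j.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Constants $C$ now depend only on $a$ and $T_1$. By (\ref{EN}), $\ker L=\ker(I-E(T_1))=\ker L'$. Let $\zeta_l>0$ be the generalized eigenvalues of $L'$ relative to $L$ on the quotient by this kernel. They do not change under a common congruence. Put $\varrho^2=\sum_l(\zeta_l-1)^2$.

\emph{Step 1: rescaling.} For $T\in\{T_1,T_2\}$, let $D=\diag(T^{\alpha_i/2})$, define $D'$ likewise, and put
\[
\Omega=\diag(\omega_i)=\diag(T^{-\beta_i/2}),\quad A=DLD,\quad A'=D'L'D',\quad\bar A=DL'D=\Omega A'\Omega .
\]
Let $E,K$ and $E',K'$ now refer to the systems $(A,\bm\alpha)$ and $(A',\bm\alpha')$ at time one. Rescaling time shows that the original snapshots at $T$ are $DED^{-1}$ and $D'E'D'^{-1}$. Hence $E'\Omega=\Omega E$. By Lemma \ref{lem:inter}, the matrix $Z=\Omega K'\Omega K^{-1}$ satisfies
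\begin{equation}\label{Z}
\bar A=ZA,\qquad\|Z-\Omega^2\|_F\le C\|\Omega\|^2|\beta|.
\end{equation}
Let $\Pi$ project onto the common range of $A$ and $\bar A$. The matrix $Z$ preserves this range and has the eigenvalues $\zeta_l$ on it. It is self-adjoint for the inner product $x^TK^{-1}y$, which is uniformly equivalent to the Euclidean one. Therefore
\begin{equation}\label{rho}
C^{-1}\varrho\le\|(Z-I)\Pi\|_F\le C\varrho .
\end{equation}

\emph{Step 2: the first snapshot.} For $T=T_1$ the matrices $\Omega^{\pm1}$, and hence $Z^{\pm1}$, have norm at most $C$, and $\|\Omega^2-I\|_F\le C|\beta|$. So (\ref{Z}) and (\ref{rho}) give
\begin{equation}\label{first}
C^{-1}\le\zeta_l\le C,\qquad\varrho\le C|\beta|.
\end{equation}
In the remaining steps $T=T_2$.

\emph{Step 3: $\Omega$ is bounded.} Let $H,\eta_j$ and $H',\eta_j'$ be the quantities of Lemma \ref{lem:diag} for $A$ and $A'$. We have $\eta_j>0$ because $A_{jj}>0$. Since $E_{jj}=E'_{jj}$, that lemma shows that $\eta_j$ and $\eta_j'$ are comparable up to a factor $C$. On the other hand,
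\[
\Omega A'E'\Omega=\bar AE=Z\,AE .
\]
So the generalized eigenvalues of the symmetric matrix $\Omega A'E'\Omega$ relative to $AE$ are again the $\zeta_l$. By (\ref{first}) the diagonal entries of these two matrices are comparable, and by Lemma \ref{lem:diag} so are $\omega_j^2\eta_j'$ and $\eta_j$. Hence $C^{-1}\le\omega_j\le C$ for all $j$. Now (\ref{Z}), (\ref{rho}) and (\ref{first}) give
\begin{equation}\label{range}
\|(\Omega^2-I)\Pi\|_F\le C|\beta|.
\end{equation}

\emph{Step 4: the kernel.} Let $\bar H=\Omega H'\Omega=\bar A(\Omega^2S'+\bar A)^{-1}\Omega^2S'$. It satisfies the first two identities of (\ref{Hinv}) with $\bar A$ and $\Omega^2S'$ in place of $L$ and $S$. Consequently
\[
\bar H-H=\bar H\big[(A^+-\bar A^+)+(S^{-1}-S'^{-1})+S'^{-1}\Omega^{-2}(\Omega^2-I)\Pi\big]H .
\]
Let $s\in\mathcal H$. By (\ref{first}), (\ref{range}) and $\|S^{-1}-S'^{-1}\|\le|\log s||\beta|$, the bracket is a bilinear form of norm at most $C|s||\beta|$ with respect to $|\cdot|_A$.

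Lemma \ref{lem:diag} gives $|He_j|_A\le2|s|\eta_j^{1/2}$. For $y$ in the range of $A'$ we have $(\Omega y)^*\bar A^+\Omega y=y^*A'^+y$, so $|\Omega y|_A\le C|y|_{A'}$ by (\ref{first}) and Step 3. Hence also $|\bar He_j|_A\le C|s|\eta_j^{1/2}$. It follows that $|\bar H_{jj}-H_{jj}|\le C|s|^3|\beta|\eta_j$. By the last identity of (\ref{Hinv}) and Lemma \ref{lem:diag},
\[
|\omega_j^2-1|\,(1-E_{jj})=\big|\mathcal I[s^{-\alpha_j'}\bar H_{jj}-s^{-\alpha_j}H_{jj}]\big|\le C|\beta|\eta_j .
\]
Since $1-E_{jj}\ge\gamma\eta_j>0$, we conclude that $\|\Omega^2-I\|\le C|\beta|$.

\emph{Step 5: conclusion.} The projection $I-\Pi$ has rank at most one, so Step 4 and (\ref{range}) give $\|\Omega^2-I\|_F\le C|\beta|$. The $\omega_j$ are bounded below, so $|\beta_j\log T_2|=|\log\omega_j^2|\le C|\omega_j^2-1|$. Therefore
\[
|\beta|\,|\log T_2|\le C|\beta|.
\]
For $T_2\ge T_0:=e^{C+1}$ this forces $\beta=0$. Theorem \ref{thm:one} then gives $L=L'$.
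\end{proof}

\begin{thebibliography}{99}\small

\bibitem{CAM} A. Centeno, J. A. Acebr\'on, J. Monteiro, Sensitivity analysis of fractional linear systems based on random walks with negligible memory usage. arXiv:2408.04351 (2024).

\bibitem{TDKF} D. Thanou, X. Dong, D. Kressner, P. Frossard, Learning heat diffusion graphs. IEEE Trans. Signal Inf. Process. Netw. 3 (2017).

\bibitem{SMMR} S. Segarra, A. G. Marques, G. Mateos, A. Ribeiro, Network topology inference from spectral templates. IEEE Trans. Signal Inf. Process. Netw. 3 (2017).

\bibitem{ZSJS} Y. Zhu, M. T. Schaub, A. Jadbabaie, S. Segarra, Network inference from consensus dynamics with unknown parameters. arXiv:1908.01393 (2019).

\bibitem{Zhang} X. Zhang, Z. Zhang, Z. Zhao, S. Tu, G. Qu, Y. Nakahira, P. Bogdan, Learning fractional-order dynamics from a single trajectory. arXiv:2609.18127 (2026).

\bibitem{LHL} Z. Li, X. Huang, Y. Liu, Initial-boundary value problems for coupled systems of time-fractional diffusion equations. arXiv:2209.03767 (2022).

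\bibitem{HJK} J. Hong, B. Jin, Y. Kian, Unique determination of variable order in subdiffusion from a single measurement. arXiv:2602.23037 (2026).

\bibitem{KSY} Y. Kian, E. Soccorsi, M. Yamamoto, On time-fractional diffusion equations with space-dependent variable order. Ann. Henri Poincar\'e 19 (2018).

\bibitem{Jia} C. Jia, A solution to the reversible embedding problem for finite Markov chains. Statist. Probab. Lett. 116 (2016).

\bibitem{SY} K. Sakamoto, M. Yamamoto, Initial value/boundary value problems for fractional diffusion-wave equations and applications to some inverse problems. J. Math. Anal. Appl. 382 (2011).

\bibitem{RT} C. Ricciuti, B. Toaldo, Semi-Markov models and motion in heterogeneous media. J. Stat. Phys. 169 (2017).

\bibitem{SSV} R. L. Schilling, R. Song, Z. Vondra\v cek, Bernstein Functions: Theory and Applications, 2nd edn. De Gruyter (2012).

\bibitem{Simon} T. Simon, Comparing Fr\'echet and positive stable laws. Electron. J. Probab. 19 (2014).

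\bibitem{JN} A. Juditsky, A. Nemirovski, Signal recovery by stochastic optimization. Autom. Remote Control 80 (2019).

\bibitem{AHS} D. H. Ackley, G. E. Hinton, T. J. Sejnowski, A learning algorithm for Boltzmann machines. Cogn. Sci. 9 (1985).

\bibitem{DDD} I. Daubechies, M. Defrise, C. De Mol, An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. Comm. Pure Appl. Math. 57 (2004).

\bibitem{FSG} D. Fulger, E. Scalas, G. Germano, Monte Carlo simulation of uncoupled continuous-time random walks yielding a stochastic solution of the space-time fractional diffusion equation. Phys. Rev. E 77 (2008).

\bibitem{Vose} M. D. Vose, A linear algorithm for generating random numbers with a given distribution. IEEE Trans. Softw. Eng. 17 (1991).

\bibitem{Brucker} P. Brucker, An $O(n)$ algorithm for quadratic knapsack problems. Oper. Res. Lett. 3 (1984).

\bibitem{OB} E. Orsingher, L. Beghin, Fractional diffusion equations and processes with randomly varying time. Ann. Probab. 37 (2009).

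\bibitem{ABGM} S. Arora, A. Bhaskara, R. Ge, T. Ma, More algorithms for provable dictionary learning. arXiv:1401.0579 (2014).

\end{thebibliography}
\end{document}
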